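# Sharp Rates for Monotone Iterations With Isotone Slopes, With Application to Gauss-Seidel Methods and Polynomial Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortega and Rheinboldt proved that the iterates $y_{k+1}=y_k-B_kFy_k$ in $R^n$ decrease to a limit $y^*$ when $x_0\le y_0$, $Fx_0\le0\le Fy_0$, $F$ obeys a one-sided convexity estimate, and the $B_k$ are nonnegative subinverses. We add a global rate to their theorem, assuming that one positive combination of the equations has a positive isotone slope.

If $F'$ is isotone and has a nonnegative inverse, the $\ell_1$ error of Newton's method is at most $(1-\kappa^{-n/k})^k\|F'(y^*)^{-1}Fy_0\|$, where $\kappa=\|F'(y^*)^{-1}F'(y_0)\|$. This factor is best possible whenever $n$ divides $k$.

If the nonnegative inverse is assumed only at the iterates, the solution may be singular. The Newton error is then at most $n+1$ times the displacement of the solution under a perturbation of relative size $\rho^k$, where $\rho+\rho^n=1$. The gap $1-\rho\sim(\ln n)/n$ is asymptotically optimal.

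We apply the results to Newton-Gauss-Seidel processes, and we determine the worst-case asymptotic rate of Newton's method on positive polynomial systems.

## 1. Introduction

Ortega and Rheinboldt [8, Theorem 4.1] gave a general theorem on the monotone convergence of the processes $y_{k+1}=y_k-B_kFy_k$. It covers Newton's method and the Newton-Gauss-Seidel methods, but does not say how many steps they need. In this paper we obtain such a bound, valid from the first step and without Lipschitz conditions on the derivative. The extra hypothesis is an isotonicity condition. It holds automatically in the setting of the monotone Newton theorem [8, Corollary 4.4], and there our bound is best possible.

Later work has weakened the hypotheses for convergence (see e.g., [7], [9, Chapter 13], [11]), and local rates are classical [9], [10]. The global rates known to us are of four kinds.

- Contraction arguments, familiar from policy iteration [14], give about $\kappa\ln(1/\varepsilon)$ steps for accuracy $\varepsilon$, where $\kappa$ is a condition number.
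- For a single convex equation, Radzik's inequality ([13], see also [4, Lemma 3.1]) makes the dependence on $\kappa$ logarithmic. Wang, Chen and Xia [16] have recently shown that, for fixed slope bounds, the best possible error after $k$ evaluations is $\exp(-k\ln k+O(k))$, and that Newton's method attains it.
- Certain piecewise linear systems are solved in finitely many steps [2], [3].
- For polynomial systems with nonnegative coefficients, linear rates hold even at singular solutions. These are due to Esparza, Kiefer and Luttenberger [5] and to Stewart, Etessami and Yannakakis [15].

Our starting point is Radzik's idea that at each step either the residual or the slope must fall. For systems whose derivative is isotone and has a nonnegative inverse, we show that $n\ln\kappa+\ln(\kappa/\varepsilon)$ Newton steps suffice. Convexity alone cannot give a polynomial bound of this sort. Indeed, policy iteration is Newton's method for a convex operator [12], and it can take exponentially many steps on problems of polynomial encoding length [6], [17].

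Section 2 recalls the theorem of [8] and proves a lemma on sequences. Section 3 contains the main estimate and an example that attains it. In Section 4 we remove the condition number altogether. One consequence is that, for an analytic system with isotone derivative, the monotone Newton iterates converge at least linearly however degenerate the solution is. Section 5 treats Newton-Gauss-Seidel processes and mildly nonlinear equations. In Section 6 we show that Newton's method on a positive polynomial system needs asymptotically at most $2^{n-1}$ steps per bit. This closes the gap between the bounds $2^{n-1}$ and $n2^n$ of [5].

## 2. Subinverses and Isotone Slopes

Vectors and matrices are ordered componentwise, and $x>0$ means that all components are positive. A mapping is *isotone* if it preserves this order. We write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum, $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\operatorname{spr}$ for the spectral radius. The norm is always the $\ell_1$ norm or its induced matrix norm.

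Following [8], $B$ is a *subinverse* of $A$ if $AB\le I$ and $BA\le I$. The result to be strengthened is the following.

**Theorem 2.1** ([8, Theorem 4.1 and (4.7)]): *Let $x_0\le y_0$, and let $F:[x_0,y_0]\to R^n$ satisfy $Fx_0\le0\le Fy_0$ and, for some matrix function $A$,*

$$Fy-Fx\le A(y)(y-x),\qquad x_0\le x\le y\le y_0. \tag{2.1}$$

*If each $B_k$ is a nonnegative subinverse of $A(y_k)$, then the sequence*

$$y_{k+1}=y_k-B_kFy_k \tag{2.2}$$

*satisfies $Fy_k\ge0$ and decreases to some $y^*\in[x_0,y_0]$. Every zero of $F$ lies in $[x_0,y^*]$.*

*If, in addition, $F$ is continuous at $y^*$ and $\liminf B_k\ge B$ for a nonsingular $B\ge0$, then $Fy^*=0$.*

The hypotheses of the first paragraph of Theorem 2.1 are in force throughout the paper.

**Definition 2.1:** The matrix function $A$ is an *isotone slope* of $F$ if it is isotone and

$$A(x)(y-x)\le Fy-Fx\le A(y)(y-x),\qquad x_0\le x\le y\le y_0. \tag{2.3}$$

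A continuous isotone derivative $F'$ is an isotone slope. Thus any $C^2$ operator with nonnegative second partial derivatives qualifies, whether or not it is convex. Differentiability is not required: the right derivative of a convex function on the real line is an isotone slope.

An operator with an isotone slope is Lipschitz continuous. To see this, compare $Fx$ and $Fy$ with $F(x\vee y)$ and use $A(x_0)\le A(\cdot)\le A(y_0)$. We shall also use the fact that if $A\le A'$ and both have nonnegative inverses, then

$$A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}\ge0. \tag{2.4}$$

The next lemma extends Radzik's argument to several variables and to inexact steps.

**Lemma 2.1:** *Let $k\ge1$, and let $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_k>0$ be row vectors. Suppose that vectors $d_j\ge0$ and numbers $R_j\ge0$, $\theta_j\in[0,1]$ satisfy*

$$R_j-R_{j+1}\ge\gamma_{j+1}d_j,\qquad \gamma_jd_j\ge\theta_jR_j,\qquad 0\le j<k. \tag{2.5}$$

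*If $K\ge\prod_i\gamma_{0,i}/\gamma_{k,i}$, then $R_{j+1}\le(1-\theta_j/K)R_j$ for $j<k$, and*

$$R_k\le\Big[1-\Big(\frac{\theta_0\cdots\theta_{k-1}}K\Big)^{1/k}\Big]^kR_0 .$$

**Proof:** Set $c_j=\min_i\gamma_{j+1,i}/\gamma_{j,i}$. Then $\gamma_{j+1}d_j\ge c_j\gamma_jd_j$, and (2.5) gives $R_{j+1}\le(1-\theta_jc_j)R_j$.

The ratios defining $c_j$ lie in $(0,1]$, so $c_j$ is at least their product. Hence $c_0\cdots c_{k-1}\ge1/K$, and in particular each $c_j\ge1/K$. Two applications of the arithmetic-geometric mean inequality yield

$$\prod_{j<k}(1-\theta_jc_j)\le\Big[1-\frac1k\sum_{j<k}\theta_jc_j\Big]^k\le\Big[1-\Big(\prod_{j<k}\theta_jc_j\Big)^{1/k}\Big]^k,$$

and the result follows. ∎

## 3. Convergence Theorems

Our main result needs a lower slope only for one scalar function $u^TF$.

**Theorem 3.1:** *Suppose there are a vector $u>0$ and an isotone row vector function $\gamma$ on $[y^*,y_0]$ such that $\gamma(y^*)>0$ and*

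$$u^T(Fy-Fx)\ge\gamma(x)(y-x),\qquad y^*\le x\le y\le y_0. \tag{3.1}$$

*Let $\theta_k\in[0,1]$ satisfy $\gamma(y_k)B_k\ge\theta_ku^T$, and put*

$$K=\prod_{i=1}^n\frac{\gamma_i(y_0)}{\gamma_i(y^*)}. \tag{3.2}$$

*Then, for all $k\ge1$,*

$$u^TFy_k\le\Big[1-\Big(\frac{\theta_0\cdots\theta_{k-1}}K\Big)^{1/k}\Big]^k\,u^TFy_0. \tag{3.3}$$

*If also $\sum\theta_k=\infty$ and the matrices $A(y_k)$ are bounded, then $Fy^*=0$ and*

$$\gamma(y^*)(y_k-y^*)\le u^TFy_k. \tag{3.4}$$

**Proof:** Take $R_j=u^TFy_j\ge0$, $\gamma_j=\gamma(y_j)$ and $d_j=y_j-y_{j+1}\ge0$. The first inequality of (2.5) is (3.1). The second holds because $Fy_j\ge0$, so that

$$\gamma_jd_j=\gamma_jB_jFy_j\ge\theta_ju^TFy_j .$$

Lemma 2.1 now gives (3.3).

The lemma also gives $R_{j+1}\le(1-\theta_j/K)R_j$ for every $j$. If $\sum\theta_j=\infty$, then $R_k\to0$. By (2.1),

$$Fy^*\ge Fy_k-A(y_k)(y_k-y^*),$$

and boundedness of the $A(y_k)$ implies $Fy^*\ge0$. By (3.1), $u^TFy^*\le R_k\to0$. Since $u>0$, we conclude that $Fy^*=0$. Then (3.4) is (3.1) with $x=y^*$ and $y=y_k$. ∎

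Neither continuity of $F$ nor a nonsingular lower bound for the $B_k$ was used. If $\theta_k=\theta>0$ for all $k$, the inequality $K^{-1/k}\ge1-(\ln K)/k$ gives

$$(1-\theta K^{-1/k})^k\le\exp\big(-\theta(k-\ln K)\big). \tag{3.5}$$

For constant $\gamma$ we have $K=1$. In this estimate, therefore, the whole cost of the nonlinearity is a delay of $\ln K$ steps.

**Corollary 3.1:** *Let $A$ be an isotone slope of $F$ with $A(y)^{-1}\ge0$ on $[y^*,y_0]$. Suppose $B_k\ge\theta A(y_k)^{-1}$ for all $k$, where $0<\theta\le1$. Put $A_*=A(y^*)$ and $\kappa=\|A_*^{-1}A(y_0)\|$. Then $Fy^*=0$ and*

$$\|y_k-y^*\|\le(1-\theta\kappa^{-n/k})^k\,\|A_*^{-1}Fy_0\|,\qquad k\ge1. \tag{3.6}$$

*Moreover, for $0<\varepsilon<1$ we have $\|y_k-y^*\|\le\varepsilon\|y_0-y^*\|$ whenever*

$$k\ge n\ln\kappa+\theta^{-1}\ln(\kappa/\varepsilon).$$

**Proof:** Take $u^T=\mathbf 1^TA_*^{-1}>0$ and $\gamma(y)=u^TA(y)$. Then $\gamma$ is isotone, $\gamma(y^*)=\mathbf 1^T$, and $\gamma(y_0)\le\kappa\mathbf 1^T$, so $K\le\kappa^n$. Since $\gamma(y_k)\ge0$, we have $\gamma(y_k)B_k\ge\theta u^T$. Theorem 3.1 gives $Fy^*=0$ and (3.6). The last assertion follows from (3.5) and

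$$\|A_*^{-1}Fy_0\|=u^TFy_0\le\gamma(y_0)(y_0-y^*)\le\kappa\|y_0-y^*\|. \qquad ∎$$

By *Newton's method* we mean the choice $B_k=A(y_k)^{-1}$. Here $\theta=1$, and the factor in (3.6) is at most $(n\ln\kappa/k)^k$. We now show that (3.6) cannot be improved, even by a different choice of subinverses.

**Theorem 3.2:** *Let $\kappa>1$ and $k=nm$, where $m\ge1$ is an integer. There is an operator satisfying the hypotheses of Corollary 3.1, with this $\kappa$, for which Newton's method gives*

$$\|y_k-y^*\|=(1-\kappa^{-n/k})^k\,\|A_*^{-1}Fy_0\| .$$

*Every other process (2.2) for this $F$, $A$ and $y_0$ has iterates $y_j'\ge y_j$. The same factor is approached arbitrarily closely by $C^\infty$ operators with $A=F'$.*

**Proof:** Put $c=\kappa^{-1/m}$. Let $\psi(s)=\max(s,0)$, with $\psi'(s)=1$ for $s>0$ and $\psi'(s)=0$ otherwise. For $0\le j<k$ write $j=(i_j-1)m+l_j$ with $0\le l_j<m$, and set $i_k=n$. Starting from $y_0=0$ and $r_0=1$, define

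$$\delta_j=r_jc^{-l_j},\qquad y_{j+1}=y_j-\delta_je_{i_j},\qquad r_{j+1}=(1-c)c^{l_j}\psi(\delta_j).$$

Thus $r_j=(1-c)^j$. Now let

$$Fy=e_1+y+(1-c)\sum_{j<k}c^{l_j}\,\psi\big((y_j-y)_{i_j}\big)\,e_{i_{j+1}},$$

$$A(y)=I-(1-c)\sum_{j<k}c^{l_j}\,\psi'\big((y_j-y)_{i_j}\big)\,e_{i_{j+1}}e_{i_j}^T .$$

Since $\psi$ is convex, $A$ is an isotone slope of $F$. Each $A(y)$ is lower triangular with nonpositive off-diagonal entries. Its column sums are at least $1-(1-c)\sum_{l<m}c^l=c^m$, so its diagonal is positive and $A(y)^{-1}\ge0$.

At $y=y_p$, the argument of $\psi$ in the $j$th term is at least $\delta_j$ if $j<p$, and is nonpositive if $j\ge p$. Hence $A(y_0)=I$, $Fy_0=e_1$, and

$$A(y_p)e_{i_p}=c^{l_p}e_{i_p},\qquad p<k.$$

Suppose that $p<k$ and $Fy_p=r_pe_{i_p}$. Then the Newton step from $y_p$ leads to $y_{p+1}$. Along this step only the term $j=p$ departs from its linearization at $y_p$, so

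$$Fy_{p+1}=(1-c)c^{l_p}\psi(\delta_p)e_{i_{p+1}}=r_{p+1}e_{i_{p+1}} .$$

By induction, $y_0,\dots,y_k$ are the Newton iterates and $Fy_k=r_ke_n$.

For $y\le y_k$ the operator is affine, and its matrix $A_*$ satisfies $\mathbf 1^TA_*=\kappa^{-1}\mathbf 1^T$ and $A_*e_n=\kappa^{-1}e_n$. The next Newton iterate is therefore the zero $y^*=y_k-\kappa r_ke_n$, and we take $x_0=y^*$. Every column of $A_*^{-1}$ has norm $\kappa$. Consequently

$$\|A_*^{-1}A(y_0)\|=\|A_*^{-1}Fy_0\|=\kappa,\qquad \|y_k-y^*\|=\kappa r_k ,$$

and $r_k=(1-\kappa^{-n/k})^k$.

The comparison with other processes follows [8, Corollary 4.5]. Suppose $y_j'\ge y_j$. A subinverse of $A(y_j')$ is at most $A(y_j')^{-1}$, so (2.1) and (2.4) give

$$y_{j+1}'\ge y_j'-A(y_j')^{-1}Fy_j'\ge y_j-A(y_j')^{-1}Fy_j\ge y_{j+1}.$$

Finally, replace $\psi$ throughout by a convex $C^\infty$ function which vanishes for $s\le0$ and has slope $1$ for $s\ge\varepsilon$. For small $\varepsilon$ all $\delta_j$ exceed $\varepsilon$, so the computation of the iterates is unchanged. As $\varepsilon\to0$, $r_k\to(1-c)^k$. ∎

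## 4. Singular Solutions

Corollary 3.1 says nothing when $A(y^*)$ is singular. We now derive an estimate in which no condition number occurs. Throughout this section we assume:

(a) $A$ is an isotone slope of $F$.

(b) Each $A(y_k)$ has a nonnegative inverse, and $B_k\ge\theta A(y_k)^{-1}$ for a fixed $\theta\in(0,1]$.

By (2.4), $B_k\ge\theta A(y_0)^{-1}$. Theorem 2.1 then shows that $y^*$ is a zero of $F$, and the only one in $[y^*,y_0]$. Put

$$b=y_0-y^*,\qquad Hy=A(y_0)^{-1}Fy,\qquad Gy=y-Hy,\qquad T(y)=I-A(y_0)^{-1}A(y).$$

Then $I-T$ is an isotone slope of $H$, and $T(y)\ge T(y_0)=0$. In particular $G$ is isotone. Since

$$(I-T(y_k))^{-1}=I+A(y_k)^{-1}(A(y_0)-A(y_k))\ge0,$$

we have $\operatorname{spr}T(y_k)<1$ by [8, Lemma 2.3]. Therefore

$$Hy_k\ge0,\qquad y_k-y_{k+1}\ge\theta\sum_{j\ge0}T(y_k)^jHy_k. \tag{4.1}$$

**Definition 4.1:** For $0<\eta\le1$, the *perturbed solution* $z_\eta$ is the least solution in $[y^*,y_0]$ of

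$$z=y_0\wedge(Gz+\eta b). \tag{4.2}$$

The right side of (4.2) is a continuous isotone mapping of $[y^*,y_0]$ into itself. Iterating it from $y^*$ shows that $z_\eta$ exists and lies below every $z\in[y^*,y_0]$ with $z\ge y_0\wedge(Gz+\eta b)$. Since $Gz_\eta\le Gy_0\le y_0$, we also have

$$0\le Hz_\eta\le\eta b,\qquad (Hz_\eta)_i=\eta b_i\ \text{ whenever }(z_\eta)_i<(y_0)_i. \tag{4.3}$$

Thus, apart from the truncation at $y_0$, the point $z_\eta$ solves $Fz=\eta A(y_0)(y_0-y^*)$. The vector $z_\eta-y^*$ is the displacement of the solution under a perturbation of relative size $\eta$.

The iterates need not be comparable with $z_\eta$. The following lemma overcomes this difficulty.

**Lemma 4.1:** *Let $z\in[y^*,y_0]$ satisfy $z\ne y_0$ and $Hz\ge0$. Let a bar denote restriction of a vector or matrix to the indices $S=\{i:z_i<(y_0)_i\}$. Put*

$$w_k=y_k\vee z,\qquad v=z-y^*,\qquad W_k=I-\overline{T(w_k)},\qquad Z=I-\overline{T(z)}.$$

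*Then $I=W_0\ge W_1\ge\dots\ge Z$, $W_k^{-1}\ge0$, $Z\bar v\ge\overline{Hz}$, and*

$$\bar w_k-\bar w_{k+1}\ge\theta\,W_k^{-1}\big(\overline{Hw_k}-\overline{Hz}\big). \tag{4.4}$$

**Proof:** The ordering of the matrices follows from $y_0=w_0\ge w_1\ge\dots\ge z$. Since $0\le T(w_k)\le T(y_k)$, the Neumann series for $W_k^{-1}$ converges and is nonnegative. By (4.1),

$$\bar y_k-\bar y_{k+1}\ge\theta W_k^{-1}\overline{Hy_k}. \tag{4.5}$$

For $x\le y$, the upper slope inequality and $T\ge0$ give

$$\overline{Hy}-\overline{Hx}\le\big(I-\overline{T(y)}\big)(\bar y-\bar x), \tag{4.6}$$

because the omitted columns contribute nonpositive terms. Taking $x=y^*$ and $y=z$ shows that $Z\bar v\ge\overline{Hz}$.

Let $g$ denote the right side of (4.4). From $Hz\ge0$, from (4.6) with $x=y_k$ and $y=w_k$, and from (4.5),

$$g\le\theta W_k^{-1}\overline{Hw_k}\le\theta(\bar w_k-\bar y_k)+\theta W_k^{-1}\overline{Hy_k}\le\bar w_k-\bar y_{k+1}.$$

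From (4.6) with $x=z$ and $y=w_k$, we also have $g\le\theta(\bar w_k-\bar z)\le\bar w_k-\bar z$. The minimum of these two upper bounds is $\bar w_k-\bar w_{k+1}$. ∎

**Theorem 4.1:** *Under (a) and (b), for all $0<\eta\le1$ and $k\ge1$,*

$$y_k-y^*\le\Big[1+\frac n\eta\big(1-\theta\eta^{n/k}\big)^k\Big](z_\eta-y^*). \tag{4.7}$$

*In particular, if $\rho\in(0,1)$ is the root of $\rho+\theta\rho^n=1$, then*

$$0\le y_k-y^*\le(n+1)\,(z_{\rho^k}-y^*). \tag{4.8}$$

**Proof:** We may assume that $z=z_\eta$ differs from $y_0$. We use the notation of Lemma 4.1 and put $s=|S|$.

By (4.3), $Z\bar v\ge\eta\bar b>0$. Hence $\bar v>0$ and, since $v\le b$, $\overline{T(z)}\,\bar v\le(1-\eta)\bar v$. It follows that $Z^{-1}$ exists and is nonnegative. Let $a$ be the row vector $(1/v_i)_{i\in S}$, and define

$$u^T=aZ^{-1},\qquad\gamma_j=u^TW_j,\qquad d_j=\bar w_j-\bar w_{j+1},\qquad R_j=u^T\big(\overline{Hw_j}-\overline{Hz}\big).$$

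Then $u^T=\gamma_0\ge\gamma_1\ge\dots\ge a>0$.

All the $w_j$ agree with $z$ outside $S$. The lower slope inequality therefore gives $R_j-R_{j+1}\ge\gamma_{j+1}d_j$ and

$$R_j\ge u^TZ(\bar w_j-\bar z)=\sum_{i\in S}\frac{(w_j-z)_i}{v_i}\ge0. \tag{4.9}$$

Multiplying (4.4) by the positive vector $\gamma_k$ gives $\gamma_kd_k\ge\theta R_k$ for every $k$. Thus (2.5) holds.

It remains to bound $K$ and $R_0$. We have

$$u^T\bar b\le\eta^{-1}u^TZ\bar v=s/\eta .$$

By the arithmetic-geometric mean inequality,

$$\prod_{i\in S}\frac{\gamma_{0,i}}{\gamma_{k,i}}\le\prod_{i\in S}u_iv_i\le\Big(\frac{u^T\bar b}s\Big)^s\le\eta^{-n}.$$

By (4.6), $R_0\le u^T(\bar y_0-\bar z)\le u^T\bar b\le n/\eta$. Lemma 2.1 now yields

$$R_k\le\frac n\eta\,(1-\theta\eta^{n/k})^k .$$

By (4.9), $y_k-z\le w_k-z\le R_kv$, which proves (4.7). For $\eta=\rho^k$ the bracket in (4.7) equals $n+1$. ∎

Any perturbation bound for the equation is thus also a rate of convergence for the iteration.

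**Corollary 4.1:** *Assume (a) and (b). If $\|z-y^*\|\le C\|Fz\|^\alpha$ on $[y^*,y_0]$ for some $C,\alpha>0$, then*

$$\|y_k-y^*\|\le(n+1)\,C\,\big(\|A(y_0)\|\,\|b\|\big)^\alpha\rho^{\alpha k}.$$

*Such constants exist whenever $F$ is semialgebraic, or is real analytic on a neighborhood of $[y^*,y_0]$.*

**Proof:** By (4.3), $\|Fz_\eta\|\le\eta\|A(y_0)\|\,\|b\|$, so the estimate follows from (4.8).

The Łojasiewicz inequality [1, Theorem 6.4] states that if $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$. Apply it to $f(z)=\|Fz\|$ and $g(z)=\|z-y^*\|$. ∎

For Newton's method, $\rho$ is the root $\rho_n$ of $\rho+\rho^n=1$. The next result shows that its dependence on $n$ is asymptotically correct.

**Theorem 4.2:** *Let $c=1/\max(n,2)$ and $\rho_n^-=[c(1-c)^{n-1}]^{1/n}$. If $0<\rho<\rho_n^-$, there is no constant $C$ such that*

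$$y_k-y^*\le C(z_{\rho^k}-y^*)$$

*for all $k$ and all Newton sequences in $R^n$ satisfying (a) and (b).*

**Proof:** Take the piecewise linear operator of Theorem 3.2 with $\kappa=c^{-m}$ and $k=nm$. Here $H=F$. Since $c\le1/2$, each of the $k+1$ steps from $y_0$ to $y^*$ has length at most $((1-c)/c)^m$. Hence

$$\|b\|\le(k+1)\Big(\frac{1-c}c\Big)^m .$$

Let $z=y_0\wedge(y^*+\eta A_*^{-1}b)$. Then $z-y^*\le\eta A_*^{-1}b$, with equality in each component $i$ for which $z_i<(y_0)_i$. The off-diagonal entries of $A_*$ are nonpositive, so for these $i$

$$(Fz)_i\ge(A_*(z-y^*))_i\ge\eta b_i .$$

Thus $z\ge y_0\wedge(Gz+\eta b)$, and $z_\eta\le z$. It follows that $\|z_\eta-y^*\|\le\eta\kappa\|b\|$, whereas $\|y_k-y^*\|=\kappa(1-c)^k$. With $\eta=\rho^k$, any admissible constant would satisfy

$$C\ge\frac{(\rho_n^-/\rho)^k}{k+1},$$

and the right side is unbounded as $m\to\infty$. ∎

For $n=1$ we have $\rho_1=\rho_1^-=1/2$. In general, Theorems 4.1 and 4.2 give $\rho_n\ge\rho_n^-\ge(3n)^{-1/n}$. Write $\rho_n=\exp(-t/n)$, so that $t\le\ln3n$. The equation for $\rho_n$ gives $\exp(-t)\le t/n$, whence $t\ge\ln n-\ln\ln3n$. Consequently both $\rho_n$ and $\rho_n^-$ equal

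$$1-(1+o(1))\frac{\ln n}n .$$

We have not determined the exact best value for a fixed $n\ge2$.

The dependence on $n$ disappears under a stronger lower estimate. The induction below is the cone vector argument of [5, Section 5]; see also [15]. We apply it at $z$ rather than at $y^*$, with the vector $z-y^*$, so that no irreducibility is needed.

**Theorem 4.3:** *In addition to (a) and (b), suppose that for some $q\in[0,1)$*

$$Fy-Fx\ge[qA(x)+(1-q)A(y)](y-x),\qquad y^*\le x\le y\le y_0. \tag{4.10}$$

*If $z\in[y^*,y_0]$, $Hz\ge0$, and $y_0-z\le t(z-y^*)$ for some $t\ge0$, then*

$$y_k-y^*\le\big[1+t(1-\theta+\theta q)^k\big](z-y^*).$$

**Proof:** We may assume $z\ne y_0$. In the notation of Lemma 4.1, put $p_k=\bar w_k-\bar z$. By (4.4) and (4.10),

$$p_{k+1}\le p_k-\theta W_k^{-1}[qZ+(1-q)W_k]p_k=(1-\theta)p_k+\theta q\,W_k^{-1}(W_k-Z)p_k .$$

The matrix $W_k^{-1}(W_k-Z)$ is nonnegative, and it maps $\bar v$ to $\bar v-W_k^{-1}Z\bar v\le\bar v$. Since $p_0\le t\bar v$, induction gives $p_k\le t(1-\theta+\theta q)^k\bar v$. The result follows because $y_k\le w_k$, and $w_k$ agrees with $z$ outside $S$. ∎

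## 5. Newton-Gauss-Seidel Methods

We adopt the hypotheses of [8, Corollary 5.1]: on $[x_0,y_0]$ the derivative $F'$ is continuous and isotone, and its values are nonsingular M-matrices. Write $F'=D-L-U$, where $D$ is block diagonal and $L$, $U$ are strictly lower and upper block triangular. For $0<\omega\le1$ put

$$M=\omega^{-1}D-L,\qquad N=(\omega^{-1}-1)D+U .$$

Taking $m_k$ relaxation sweeps on the $k$th Newton system amounts to (2.2) with

$$B_k=\sum_{j<m_k}(M^{-1}N)^jM^{-1},$$

all matrices being evaluated at $y_k$.

By [8, Lemmas 2.2 and 2.3, and the proof of Theorem 5.1], the matrices $M^{-1}$, $M^{-1}N$ and $NM^{-1}$ are nonnegative, and $\operatorname{spr}M^{-1}N<1$. Moreover $B_k$ is a nonnegative subinverse of $F'(y_k)$, with

$$F'(y_k)B_k=I-(NM^{-1})^{m_k}. \tag{5.1}$$

**Theorem 5.1:** *Under these hypotheses, let $m_k\ge m\ge1$ and $\operatorname{spr}\big(M(y^*)^{-1}N(y^*)\big)<\sigma<1$. Put*

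$$u^T=\mathbf 1^T\big(\sigma M(y^*)-N(y^*)\big)^{-1},\qquad\gamma=u^TF',$$

*and define $K$ by (3.2). Then, for all $k\ge1$,*

$$\|y_k-y^*\|\le\big[1-(1-\sigma^m)K^{-1/k}\big]^k\,u^TFy_0 .$$

**Proof:** At $y^*$ we have $(\sigma M-N)^{-1}=(\sigma I-M^{-1}N)^{-1}M^{-1}\ge0$, so $u>0$. Since

$$M^{-1}N=(I-\omega D^{-1}L)^{-1}\big((1-\omega)I+\omega D^{-1}U\big)\ge(1-\omega)I,$$

we have $\sigma>1-\omega$. Hence $\tau=(\sigma-1+\omega)/\omega$ lies in $(0,\sigma]$.

The matrix function $\sigma M-N=\tau D-\sigma L-U$ is isotone and is at most $\tau F'$. On $[y^*,y_0]$, therefore,

$$\tau\gamma\ge u^T(\sigma M-N)\ge\mathbf 1^T .$$

This shows that $\gamma\ge\mathbf 1^T$. Multiplying the second inequality by $M^{-1}$ shows that $u^TNM^{-1}\le\sigma u^T$. By (5.1), $\gamma(y_k)B_k\ge(1-\sigma^m)u^T$, and Theorem 3.1 applies. ∎

The bracket tends to $\sigma^m$, which may be taken arbitrarily close to the asymptotic factor of $m$ linear sweeps at the solution (compare the local theory in [10]). By (3.5), the factor multiplying $u^TFy_0$ is at most $\varepsilon$ once

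$$k\ge\ln K+(1-\sigma^m)^{-1}\ln(1/\varepsilon).$$

For mildly nonlinear equations (compare [8, Section 6]), the constants for Newton's method can be computed in advance.

**Corollary 5.1:** *Let $(Fx)_i=(Qx)_i+g_i(x_i)$, where $Q$ is a nonsingular M-matrix and each $g_i$ is convex and nondecreasing on $R$, with right derivative $g_i'$. Put*

$$u^T=\mathbf 1^TQ^{-1},\qquad K_0=\prod_i\big(1+u_i\,g_i'((y_0)_i)\big).$$

*Then Newton's method with $A(y)=Q+\operatorname{diag}(g_i'(y_i))$ satisfies*

$$\|y_k-y^*\|\le(1-K_0^{-1/k})^k\,u^TFy_0,\qquad k\ge1.$$

**Proof:** The function $A$ is an isotone slope whose values are nonsingular M-matrices. For $\gamma=u^TA$ we have $\gamma_i(y)=1+u_ig_i'(y_i)\ge1$, so $K\le K_0$. Apply Theorem 3.1 with $\theta_k=1$. ∎

## 6. Application to Positive Polynomial Systems

Let $P:R^n\to R^n$ be a polynomial mapping with nonnegative coefficients. Suppose that $x=P(x)$ has a least nonnegative solution $\mu$, and that $\mu>0$. By [5, Theorem 4.1], the Newton iterates $\nu_k$ starting from $\nu_0=0$ exist and increase to $\mu$, and $\sum_jP'(\nu_k)^j$ converges for each $k$. In particular $\operatorname{spr}P'(\mu)\le1$.

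Say that $i$ depends on $j$ if $x_j$ occurs in $P_i$, and call the strongly connected components of this relation *classes*. A class has *depth* $1$ if it depends on no other class. Otherwise its depth is one more than the greatest depth of the other classes on which it depends. Let $d\le n$ be the greatest depth.

For quadratic systems, to which the general case reduces, it is shown in [5] that asymptotically $n2^n$ steps per bit of accuracy suffice. Examples given there require $2^{n-1}$. The bounds of [15] have explicit constants, but concern a modified process which solves the classes one after another. For the unmodified method we obtain the following.

**Theorem 6.1:** *Under these assumptions there is a constant $C$, depending on $P$, such that*

$$\|\mu-\nu_k\|\le C\,2^{-k/2^{d-1}},\qquad k\ge0 .$$

**Proof:** Put $Fy=y+P(-y)$ on $[-\mu,0]$. Then $F'(y)=I-P'(-y)$ is isotone, the Newton iterates are $y_k=-\nu_k$, and $y^*=-\mu$. For $x\le y$, each component of $F'(x+s(y-x))(y-x)$ is concave in $s\in[0,1]$. Integration gives (4.10) with $q=1/2$.

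Apply Theorem 4.3 with $\theta=1$ and $z=v-\mu$. It shows that

$$\mu-\nu_k\le(1+t2^{-k})\,v \tag{6.1}$$

whenever $0\le v\le\mu\le tv$ and

$$P(\mu-v)\ge\mu-v. \tag{6.2}$$

We construct a suitable $v$ class by class.

Fix a class $J$, and let $E$ be the corresponding diagonal block of $P'(\mu)$. Since $\mu>0$, this block is irreducible or is the $1\times1$ zero matrix. It therefore has positive right and left eigenvectors $\xi$ and $\pi$ for its spectral radius $\lambda\le1$. For $v_J$ supported on $J$, set

$$\Phi(v_J)=P_J(\mu-v_J)-\mu_J+v_J=(I-E)v_J+\tfrac12P_J''(\mu)v_Jv_J+O(\|v_J\|^3).$$

We claim that there are a vector $\zeta$ and a number $h>0$ such that

$$\Phi(s\xi+s^2\zeta)\ge hs^2\mathbf 1\qquad\text{for all small }s>0. \tag{6.3}$$

If $\lambda<1$, take $\zeta=0$, since $\Phi(s\xi)=s(1-\lambda)\xi+O(s^2)$.

If $\lambda=1$, put $g=\frac12P_J''(\mu)\xi\xi\ge0$. Suppose that $g=0$. Because $\mu$ and $\xi$ are positive, $P_J$ is then affine in the variables of $J$. With the other variables fixed at their values in $\mu$, it has the form $Ex_J+f$ with $f\ge0$. Multiplying $\mu_J=E\mu_J+f$ by $\pi^T$ gives $f=0$. Replacing $\mu_J$ by zero then produces a vector $x\ge0$ with $P(x)\le x$. This forces $\mu\le x$, contradicting $\mu>0$.

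Thus $g\ne0$, and we may define $h>0$ by $2h\,\pi^T\mathbf 1=\pi^Tg$. The range of $I-E$ is the orthogonal complement of $\pi$, so there is a $\zeta$ with $(I-E)\zeta=2h\mathbf 1-g$. Then

$$\Phi(s\xi+s^2\zeta)=2hs^2\mathbf 1+O(s^3),$$

which proves (6.3).

Now let $\delta>0$ be small. On each class $J$ of depth $r$ put

$$v_J=s\xi+s^2\zeta,\qquad s=C_r\,\delta^{2^{1-r}},$$

where $C_1=1$ and the constants $C_r\ge1$ are chosen successively. For $r=1$, (6.3) gives (6.2) on $J$. For $r>1$, the components of $v$ in the other classes on which $J$ depends are $O(\delta^{2^{2-r}})$. Since $P$ is Lipschitz continuous on $[0,\mu]$,

$$P_J(\mu-v)-\mu_J+v_J\ge(hC_r^2-C')\,\delta^{2^{2-r}}\mathbf 1$$

for small $\delta$, where $C'$ depends on $C_1,\dots,C_{r-1}$ but not on $C_r$ or $\delta$. A large enough $C_r$ therefore gives (6.2) on all classes of depth $r$.

For all small $\delta$ we now have (6.2), together with $c_0\delta\mu\le v\le\mu$ for a fixed $c_0>0$, and $\|v\|=O(\delta^{2^{1-d}})$. Taking $\delta=2^{-k}$ and $t=2^k/c_0$ in (6.1) proves the estimate for large $k$. Enlarging $C$ covers the remaining $k$. ∎

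Thus $2^{d-1}i+O(1)$ steps yield $i$ correct bits, where the additive constant depends on $P$. Together with the examples of [5, Section 7], this shows that the worst asymptotic number of steps per bit in dimension $n$ is exactly $2^{n-1}$.
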